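# A basis of MIR inequalities for the master cyclic group polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask which facets of Gomory's master cyclic group polyhedron $P(n,r)$ can be obtained from the scaled mixed-integer rounding (MIR) inequalities if negative multipliers are allowed. We show that the scaled MIR facets are linearly independent, and that every nontrivial facet is a unique affine combination of them precisely when $\gcd(n,r)\le 2$. Otherwise, $\lfloor(\gcd(n,r)-1)/2\rfloor$ two-step MIR facets of Dash and Günlük complete the basis. We give a formula for the multipliers. When $\gcd(n,r)\le2$, their signs decide whether a minimal inequality is valid for the split closure, and their absolute values add up to at most $9\sqrt n$. No basis of facets improves this bound by more than a constant factor. In addition, we show that the hitting probabilities of any irreducible symmetric random walk on $Z_n$ form a minimal valid inequality. Some of these inequalities cut off points of the split closure.

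## 1 Introduction

Two families of cutting planes are usually compared by asking whether the members of one are non-negative combinations of members of the other. For cuts derived from a single equation, the natural setting is the *master cyclic group polyhedron* of Gomory [10]:

$$P(n,r)=conv\Big\{w\in Z^{n-1}\ :\ \sum_{i=1}^{n-1}(i/n)w_i+z=r/n,\ \ w\ge0,\ z\in Z\Big\},\tag{1}$$

where $n$ and $r$ are integers with $0<r<n$.

Dash and Günlük [7] multiply the equation in (1) by an integer $t$ and apply mixed-integer rounding. They show that the resulting *scaled MIR inequalities*, called $k$-cuts in [6], define facets, and that at most $\lfloor n/2\rfloor$ of them are distinct. By rounding twice they obtain the *two-step MIR* facets. They also recall Gomory's characterization of the facets, whose equations tie the coefficients together in pairs and leave about $n/2$ of them free. Thus there are about as many scaled MIR facets as there are degrees of freedom.

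In this paper we ask whether this is a coincidence. Do the scaled MIR facets form a basis for all the facets of $P(n,r)$?

Let $d=\gcd(n,r)$. We show that they do if and only if $d\le2$. In that case every nontrivial facet, however it was derived, is a unique affine combination of one-step cuts. For $d\ge3$ exactly $\lfloor (d-1)/2\rfloor$ directions are missing, and two-step MIR facets supply them. The two families of [7] therefore contain a basis for every $n$ and $r$.

The multipliers come from a Fourier transform followed by Möbius inversion. For $d\le2$ they give an explicit test for a minimal inequality to have split rank one. They also show that a point at which all scaled MIR inequalities hold with slack at most $\epsilon$ violates no facet by more than $5\sqrt n\,\epsilon$, and that the order $\sqrt n$ is correct.

A combination with negative multipliers need not be valid, so we also describe a large family of combinations that are. The MIR function is the probability that a simple random walk on a cycle reaches $r$ before $0$. We prove that every irreducible symmetric random walk on $Z_n$ yields a minimal valid inequality in the same way.

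Earlier work on $P(n,r)$ has concentrated on finding new facets [1, 8, 12], and on ranking facets by shooting experiments [8, 11] or by the volume they cut off [3]. We have not found the question above in this literature. The closest results concern the fractional parts that appear in Gomory's fractional cuts. Morrison and Stevens [14] study their linear relations using the first Bernoulli function, and Celaya [4] determines their span. Our argument uses the second Bernoulli function. The independence of its dilates and the value of their determinant are classical in the theory of modular units [13], and Lemma 3 and the determinant in Proposition 9 are versions of these facts. Our contribution is their connection with MIR inequalities and what follows from it.

The paper is organized as follows. The rest of this section fixes notation. In Section 2 we rewrite the MIR function, and in Section 3 we construct the basis. We bound the multipliers in Section 4 and apply them to the split closure in Section 5. In Section 6 we derive the random walk inequalities. Section 7 treats relaxations with several rows.

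### 1.1 Minimal inequalities

Indices are taken modulo $n$. We regard a coefficient vector $\eta$ as a function on $Z_n$ with $\eta_0=0$, and write $\eta w=\sum_{i=1}^{n-1}\eta_iw_i$. A number such as $\frac12$ also denotes the constant vector with that value. Let

$$A=\{\eta\ :\ \eta_0=0,\ \ \eta_i+\eta_{r-i}=1\ \ \forall i\},\qquad \Pi=\{\eta\in A\ :\ \eta\ge0,\ \ \eta_i+\eta_j\ge\eta_{i+j}\ \ \forall i,j\}.$$

**Theorem 1** (Gomory [10]) *The facets of $P(n,r)$, other than non-negativity constraints, are the inequalities $\eta w\ge1$ where $\eta$ is an extreme point of $\Pi$.*

We call these facets *nontrivial*, and we call the members of $\Pi$ *minimal inequalities*. They are valid for $P(n,r)$, and their coefficients lie in $[0,1]$.

Let $N$ be the number of two-element sets $\{i,r-i\}$. One of them is $\{0,r\}$, so $A$ has dimension $N-1$. We will use the standard fact that

$$\eta\in A\ \text{ and }\ 1/3\le\eta_i\le2/3\ \text{ for all } i\ne0,r\quad\Rightarrow\quad\eta\in\Pi.\tag{2}$$

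Indeed, $\eta_i+\eta_j\ge\eta_{i+j}$ is immediate if $i$ or $j$ lies in $\{0,r\}$ or if $i+j=r$. In all other cases $\eta_i+\eta_j\ge2/3\ge\eta_{i+j}$. By (2), the affine hull of the nontrivial facets is $A$.

### 1.2 Scaled MIR and two-step MIR facets

For real $v$ let $\hat v=v-\lfloor v\rfloor$. The MIR function for $b\notin Z$ is

$$f_b(v)=\min\{\hat v/\hat b,\ (1-\hat v)/(1-\hat b)\}.$$

Let $K=\{t\in Z_n: tr\not\equiv0\}$. For $t\in K$, the *$t$-scaled MIR inequality* is $f^tw\ge1$, where $f^t_i=f_{tr/n}(ti/n)$. It defines a facet, and $f^{-t}=f^t$ [7, Lemma 2 and Theorem 21]. It therefore suffices to consider

$$T=\{t\in K: 1\le t\le n/2\}.$$

We have $|T|=\lfloor n/2\rfloor-\lfloor d/2\rfloor$. Also $N=\lfloor n/2\rfloor$ if $d$ is odd, and $N=n/2-1$ if $d$ is even. Hence

$$N-|T|=m,\qquad\text{where } m=\lfloor(d-1)/2\rfloor.\tag{3}$$

We need only a few of the two-step MIR facets. Suppose $r\le n/2$, and let $\rho$ be an integer with $0<\rho<r/2$. Define $g^\rho$ by $g^\rho_0=0$ and, for $0\le i<n$,

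$$g^\rho_{i+1}-g^\rho_i=-\frac1{n-r}+\begin{cases}\dfrac{n}{2\rho(n-r)}&\text{if } 0\le i<\rho\ \text{ or }\ r-\rho\le i<r,\\[1ex] 0&\text{otherwise.}\end{cases}\tag{4}$$

This is the two-step MIR inequality with parameter $\Delta=r-\rho$. As $\lceil r/\Delta\rceil=2$ and $n>2\Delta>r$, it defines a facet [7, Theorem 22].

The map $i\mapsto-i$ carries $P(n,n-r)$ to $P(n,r)$ and preserves the scaled MIR inequalities. When $r>n/2$, we let $g^\rho$ be the image under this map of the corresponding facet of $P(n,n-r)$. Since $d$ divides both $r$ and $n-r$, the facets $g^1,\dots,g^m$ are always defined.

## 2 The MIR function as a difference of parabolas

The dependence of $f^t$ on $t$ is awkward, because scaling changes both the argument of the MIR function and its shape. We first separate the two effects. Let $\beta(v)=\hat v(1-\hat v)$, an even function of period 1.

**Lemma 2** *For $b\notin Z$ and all real $v$,*

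$$2\beta(b)f_b(v)=\beta(v)+\beta(b)-\beta(v-b).$$

**Proof.** We may assume $v,b\in[0,1)$. Then $\beta(v-b)=|v-b|-(v-b)^2$, so the right-hand side equals $v+b-|v-b|-2vb$. This is $2v(1-b)$ if $v\le b$, and $2b(1-v)$ if $v\ge b$. ∎

For $t,s\in Z_n$ define vectors $u^t$ and $c^s$ by

$$u^t_i=\frac12\Big(\beta\Big(\frac{ti}n\Big)-\beta\Big(\frac{t(i-r)}n\Big)\Big),\qquad c^s_i=\cos\frac{2\pi s(i-r)}n-\cos\frac{2\pi si}n.$$

Both vanish when the superscript is not in $K$. By Lemma 2,

$$u^t=\beta(tr/n)\,\big(f^t-\tfrac12\big)\qquad\text{for } t\in K.\tag{5}$$

Let $\mu$ denote the Möbius function.

**Lemma 3** *For every $s\in Z_n$,*

$$c^s=2\pi^2\sum_{k\ge1}\frac{\mu(k)}{k^2}\,u^{ks}.$$

**Proof.** The Fourier series $\beta(v)=\frac16-\pi^{-2}\sum_{l\ge1}l^{-2}\cos2\pi lv$ gives $2\pi^2u^t=\sum_{l\ge1}l^{-2}c^{lt}$. Substitute this into the right-hand side. The double series converges absolutely, so it equals

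$$\sum_{j\ge1}j^{-2}c^{js}\sum_{k|j}\mu(k).$$

The inner sum is $1$ for $j=1$ and $0$ otherwise. ∎

We next expand an arbitrary $\eta\in A$ in the vectors $c^s$. Let $q=n/d$ be the order of $r$, and let

$$\bar\eta_i=\frac1q\sum_{k=0}^{q-1}\eta_{i+kr}$$

be the average of $\eta$ over the residue class of $i$ modulo $d$. The equations defining $A$ give $\bar\eta_i+\bar\eta_{-i}=1$, and in particular $\bar\eta_0=\frac12$. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and put

$$\tilde\eta(s)=\frac1n\sum_{i\in Z_n}\eta_i\,e(-si/n),\qquad a_s=\frac{\tilde\eta(s)}{e(-sr/n)-1}\quad(s\in K).$$

**Lemma 4** *For $\eta\in A$ the numbers $a_s$ are real, and $\eta-\bar\eta=\sum_{s\in K}a_sc^s$.*

**Proof.** We have $\eta_i=\sum_s\tilde\eta(s)e(si/n)$, and the terms with $s\notin K$ add up to $\bar\eta_i$. Comparing Fourier coefficients in $\eta_i+\eta_{r-i}=1$ gives $\tilde\eta(-s)=-e(sr/n)\tilde\eta(s)$ for $s\ne0$. Hence $a_{-s}=a_s$. As $a_{-s}$ is also the complex conjugate of $a_s$, both are real. Finally,

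$$2c^s_i=(e(-sr/n)-1)\,e(si/n)+(e(sr/n)-1)\,e(-si/n).\tag{6}$$

Multiplying by $a_s$, summing over $K$ and using $a_{-s}=a_s$, we obtain $\sum_{s\in K}a_sc^s_i=\sum_{s\in K}\tilde\eta(s)e(si/n)$. ∎

## 3 A basis of facets

Lemmas 3 and 4 suggest the following definition.

**Definition 5** *For $\eta\in A$ and $t\in T$, the* MIR multiplier *of $\eta$ at $t$ is*

$$\lambda_t(\eta)=2\pi^2\,\beta(tr/n)\sum_{s\in K}a_s\sum_{\substack{k\ge1\\ ks\equiv\pm t\ (\mathrm{mod}\ n)}}\frac{\mu(k)}{k^2}.$$

**Theorem 6** *The scaled MIR facets $f^t$, $t\in T$, are linearly independent. Their affine hull is $\{\eta\in A:\bar\eta=\frac12\}$, and every $\eta$ in this set satisfies*

$$\eta=\sum_{t\in T}\lambda_t(\eta)f^t,\qquad\sum_{t\in T}\lambda_t(\eta)=1.\tag{7}$$

*The affine hull contains all nontrivial facets of $P(n,r)$ if and only if $\gcd(n,r)\le2$.*

**Proof.** The vectors $c^s$, $s\in T$, are non-zero because $c^s_0\ne0$. By (6) they involve disjoint sets of frequencies, so they are pairwise orthogonal. By Lemma 3 and (5), they lie in the span of the $|T|$ vectors $f^t-\frac12$, which must therefore be linearly independent. If $\sum_ty_tf^t=0$, then coordinate $r$ gives $\sum_ty_t=0$. Hence $\sum_ty_t(f^t-\frac12)=0$, and so $y=0$.

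The sum of $u^t_{i+kr}$ over $0\le k<q$ telescopes to zero. By (5), every $f^t$ has class averages $\frac12$, and so does every affine combination of the $f^t$.

Conversely, let $\eta\in A$. Substituting Lemma 3 into Lemma 4 and using (5), we get

$$\eta-\bar\eta=\sum_{t\in T}\lambda_t(\eta)\big(f^t-\tfrac12\big).$$

Coordinate $0$ of this equation shows that the multipliers add up to 1. If $\bar\eta=\frac12$, then (7) follows.

The affine hull of the $f^t$ has dimension $|T|-1$. The affine hull of all nontrivial facets is $A$, of dimension $N-1$. By (3) the two agree exactly when $d\le2$. ∎

**Example 7** The scaled MIR facets of $P(7,6)$ are

$$f^1=\tfrac16(1,2,3,4,5,6),\quad f^2=\tfrac1{10}(4,8,5,2,6,10),\quad f^3=\tfrac1{12}(9,4,6,8,3,12).$$

The 4-scaled two-step MIR facet with $\Delta=2$ is

$$\tfrac18(6,5,4,3,2,8)=-\tfrac38f^1+\tfrac58f^2+\tfrac34f^3.$$

Thus the second rounding step has the same effect as subtracting a multiple of the first cut. ∎

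### 3.1 Completing the basis with two-step MIR facets

When $d\ge3$, the scaled MIR inequalities all have the same class averages. We now show that the two-step MIR facets account for every way in which these averages can vary.

**Theorem 8** *For all $n$ and $r$, the facets $f^t$ $(t\in T)$ and $g^1,\dots,g^m$ form an affine basis of $A$. In particular, every nontrivial facet of $P(n,r)$ is a unique affine combination of them.*

**Proof.** We may assume $r\le n/2$. For $1\le j\le m$ consider the linear function

$$D_j(\eta)=\sum_{i\equiv j\ (\mathrm{mod}\ d)}(2\eta_i-\eta_{i-1}-\eta_{i+1})=q\,(2\bar\eta_j-\bar\eta_{j-1}-\bar\eta_{j+1}).$$

By Theorem 6 it vanishes on every $f^t$.

Let $\kappa_\rho=n/(2\rho(n-r))$. By (4), the quantity $2g^\rho_i-g^\rho_{i-1}-g^\rho_{i+1}$ equals $\kappa_\rho$ at $i=\rho$ and $i=r$. It equals $-\kappa_\rho$ at $i=0$ and $i=r-\rho$, and is zero elsewhere. Modulo $d$ these four indices are $\rho,0,0,-\rho$. For $1\le j,\rho\le m$ we have $j\not\equiv0$ and $j\not\equiv-\rho$ modulo $d$. Hence $D_j(g^\rho)$ equals $\kappa_\rho$ if $j=\rho$, and is zero otherwise.

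Applying $D_1,\dots,D_m$ to a linear relation among the listed facets shows that no $g^\rho$ occurs in it. By Theorem 6 the relation is then trivial. By (3) we have $N$ independent points in $A$, which has dimension $N-1$. ∎

For $r\le n/2$, the proof shows that the multiplier of $g^\rho$ in the representation of $\eta$ is $\nu_\rho=D_\rho(\eta)/\kappa_\rho$. The multiplier of $f^t$ is then $\lambda_t(\eta)-\sum_\rho\nu_\rho\lambda_t(g^\rho)$.

### 3.2 The simplex of scaled MIR facets

For $d\le2$, the scaled MIR facets are the vertices of a simplex inside $\Pi$ that has the same dimension as $\Pi$. We compute its volume when $n$ is prime. As coordinates on $A$ we use one coefficient from each pair $\{i,r-i\}$ other than $\{0,r\}$.

**Proposition 9** *Let $n\ge5$ be prime, and let $\zeta_F$ be the Dedekind zeta function of $F=Q(\cos(2\pi/n))$. The simplex with vertices $f^1,\dots,f^N$ has volume*

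$$\frac{(n^2-1)\,n^N\,|\zeta_F(-1)|}{2^{N-1}\,(n-1)!\,(N-1)!}.$$

**Proof.** After an automorphism of $Z_n$ we may take $r=1$. Let $M=(f^t_i)$ and $B=(\beta(ti/n))$, where $1\le t,i\le N=(n-1)/2$. The first column of $M$ consists of ones, so the volume is $|\det M|/(N-1)!$.

Multiply row $t$ of $M$ by $2\beta(t/n)$. By Lemma 2, column $i$ becomes $B_i-B_{i-1}+B_1$, where $B_i$ is column $i$ of $B$ and $B_0=0$. The new matrix has determinant $2\det B$. Moreover $\prod_{t=1}^N\beta(t/n)=(n-1)!/n^{2N}$, so

$$\det M=\frac{n^{2N}\det B}{2^{N-1}(n-1)!}.$$

Up to the order of its rows, $B$ is a group matrix for the units modulo $n$ and $\pm1$. Hence $|\det B|$ is the product of the numbers $|\sum_{a=1}^N\chi(a)\beta(a/n)|$ over the even Dirichlet characters $\chi$ modulo $n$.

For nontrivial $\chi$ this sum is $L(-1,\chi)/n$. For the trivial character it is $(n^2-1)/(12n)=(n^2-1)|\zeta(-1)|/n$. Finally, $\zeta_F$ is the product of $\zeta$ and these $L$-functions. (See [16, Chapters 4 and 5] for these classical facts.) Thus $|\det B|=(n^2-1)n^{-N}|\zeta_F(-1)|$, and the formula follows. ∎

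For $n=7$ we have $|\zeta_F(-1)|=1/21$. The formula gives $49/360$, the area of the triangle in Example 7.

## 4 The size of the multipliers

A representation is of little use if it involves heavy cancellation. The usual general-purpose basis of a polytope, a simplex of maximum volume, guarantees by Cramer's rule that the absolute values of the multipliers add up to at most $N$. The scaled MIR facets come with a much better guarantee.

**Theorem 10** *Every $\eta\in\Pi$ satisfies $\sum_{t\in T}|\lambda_t(\eta)|\le9\sqrt n$.*

**Proof.** For $s\in K$ let $\theta_s\in(0,\frac12]$ be the distance from $sr/n$ to the nearest integer. Then $|e(-sr/n)-1|=2\sin\pi\theta_s\ge4\theta_s$. By Definition 5,

$$\sum_{t\in T}|\lambda_t(\eta)|\le2\pi^2\sum_{s\in K}\frac{|\tilde\eta(s)|}{4\theta_s}\sum_{k\ge1}\frac{\beta(k\theta_s)}{k^2}.$$

We use $\beta(k\theta)\le k\theta$ for $k\le1/\theta$, and $\beta(k\theta)\le1/4$ for $k>1/\theta$. The inner sum is then at most $\theta_s(1+\ln(1/\theta_s))+\theta_s/2$. Therefore

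$$\sum_{t\in T}|\lambda_t(\eta)|\le\frac{\pi^2}2\sum_{s\in K}|\tilde\eta(s)|\,\big(\tfrac32-\ln\theta_s\big).\tag{8}$$

Since $|\eta_i-\frac12|\le\frac12$, Parseval's identity gives $\sum_{s\in K}|\tilde\eta(s)|^2\le1/4$. The numbers $\theta_s$ are multiples of $1/q$, and each value occurs at most $2n/q$ times. As $(\frac32-\ln x)^2$ decreases on $(0,\frac12]$,

$$\sum_{s\in K}\big(\tfrac32-\ln\theta_s\big)^2\le2n\int_0^{1/2}\big(\tfrac32-\ln x\big)^2dx=n(h^2+2h+2)<12n,$$

where $h=\frac32+\ln2$. By the Cauchy–Schwarz inequality, (8) is at most $(\pi^2/4)\sqrt{12n}<9\sqrt n$. ∎

To see that no basis does essentially better, we use a theorem of Spencer [15]. It states that there is an absolute constant $C$ with the following property. Given $N$ linear forms in at most $N$ variables, with coefficients in $[-1,1]$, one can assign the values $\pm1$ to the variables so that every form has absolute value at most $C\sqrt N$.

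**Theorem 11** *There is an absolute constant $c>0$ such that the following holds for $n\ge5$. If $\eta^1,\dots,\eta^N\in\Pi$ is any affine basis of $A$, then some facet of $P(n,r)$ has multipliers $y_1,\dots,y_N$ in this basis with $\sum_j|y_j|\ge c\sqrt n$.*

**Proof.** Let $I$ contain one index from each of the $N-1$ pairs other than $\{0,r\}$. By Spencer's theorem there are signs $\sigma_i$ such that the affine function

$$\ell(\eta)=\sum_{i\in I}\sigma_i(2\eta_i-1)$$

satisfies $|\ell(\eta^j)|\le C\sqrt N$ for all $j$.

By (2), $\Pi$ contains a point with $\eta_i=\frac12+\sigma_i/6$ for $i\in I$. At this point $\ell=(N-1)/3$, so some extreme point $\eta$ of $\Pi$ has $\ell(\eta)\ge(N-1)/3$. Its multipliers satisfy $C\sqrt N\sum_j|y_j|\ge(N-1)/3$. The result follows since $N\ge\max\{2,n/3\}$. ∎

## 5 The scaled MIR closure

In this section we study the set

$$S(n,r)=\{w\ge0\ :\ f^tw\ge1\ \ \forall t\in T\}.$$

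This is the split closure of the linear relaxation of (1), with $z$ projected out; see [5, Chapters 5 and 6] for background. Indeed, a split disjunction with coefficient $t$ on $z$ yields a cut only if $b=tr/n$ is fractional. The coefficient of $w_i$ in that cut is $\max\{\gamma_i/\hat b,-\gamma_i/(1-\hat b)\}$, where $\gamma_i\equiv ti/n\pmod 1$. The best choice of $\gamma_i$ gives $f^t_i$.

**Theorem 12** *Let $d=\gcd(n,r)$.*

*a. A minimal inequality $\eta$ is valid for $S(n,r)$ if and only if $\bar\eta=\frac12$ and $\lambda_t(\eta)\ge0$ for all $t\in T$. For $d\le2$ the first condition always holds.*

*b. Let $d\le2$. If $w\ge0$ and $1\le f^tw\le1+\epsilon$ for all $t\in T$, then $\eta w\ge1-5\sqrt n\,\epsilon$ for all $\eta\in\Pi$. For large $n$, this statement fails if $5$ is replaced by a sufficiently small absolute constant.*

*c. Let $d\ge3$. Then some $w\ge0$ satisfies every scaled MIR inequality with equality and violates the two-step MIR facet $g^1$.*

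**Proof.** (a) The conditions are sufficient by (7). Conversely, suppose $\eta$ is valid for $S(n,r)$. By linear programming duality there is $y\ge0$ with $\sum_ty_t\ge1$ and $\eta\ge\sum_ty_tf^t$. Adding coordinates $i$ and $r-i$ gives $1\ge\sum_ty_t$, so equality holds in both coordinates. Thus $\eta=\sum_ty_tf^t$ and $\sum_ty_t=1$. Theorem 6 now gives $\bar\eta=\frac12$ and $y_t=\lambda_t(\eta)$.

(b) Let $\Lambda$ be the sum of the absolute values of the negative multipliers of $\eta$. Then $2\Lambda+1=\sum_t|\lambda_t(\eta)|$, so $\Lambda\le5\sqrt n$ by Theorem 10. By (7),

$$\eta w-1=\sum_t\lambda_t(\eta)(f^tw-1)\ge-\Lambda\epsilon.\tag{9}$$

For sharpness, Theorem 11 provides a facet $\eta$ with $\Lambda\ge(c\sqrt n-1)/2$. As the $f^t$ are linearly independent, there is $x\in R^{n-1}$ with $f^tx=1$ when $\lambda_t(\eta)<0$, and $f^tx=0$ otherwise. The point $w^0$ with all coordinates $2/n$ satisfies $f^tw^0=1$ for every $t$. For small $\epsilon>0$, the point $w=w^0+\epsilon x$ is non-negative and attains equality in (9).

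(c) By Theorems 6 and 8, the class averages of $g^1$ are not all $\frac12$. Since the averages at $j$ and $-j$ add up to 1, some class $j\not\equiv0\pmod d$ has average less than $\frac12$. Let $w_i=2/q$ for $i\equiv j\pmod d$, and $w_i=0$ otherwise. Then $\eta w=2\bar\eta_j$ for all $\eta\in A$. Hence $f^tw=1$ for all $t$, and $g^1w<1$. ∎

Taking $\epsilon=0$, we see that the face of $S(n,r)$ on which all scaled MIR inequalities are tight lies in $P(n,r)$ if and only if $d\le2$. The uniqueness of the multipliers also shows that a simple inequality of split rank one can require every scaled MIR cut.

**Example 13** Let $n$ be an odd prime, and consider the strengthened Dantzig cut (see [3])

$$w_r+\tfrac12\sum_{i\ne r}w_i\ge1.$$

For $i\not\equiv0$ we have $\sum_{t\in T}\beta(ti/n)=(n^2-1)/(12n)$. Summing the identity of Lemma 2 over $t\in T$ shows that the multipliers of this cut are $12n\beta(tr/n)/(n^2-1)$, which are all positive. The cut is therefore valid for $S(n,r)$. By the proof of Theorem 12(a), it is no longer implied if any one of the $(n-1)/2$ scaled MIR inequalities is dropped. ∎

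## 6 Inequalities based on random walks

We now look for valid inequalities that lie outside the simplex. When $t$ is coprime to $n$, the vector $f^t$ is the potential on a cycle with step $t^{-1}$ whose nodes $0$ and $r$ are held at $0$ and $1$ (see [9]). Instead of averaging the potentials of different cycles, we can superimpose the cycles and take the potential of the resulting network. We show that this always gives a minimal inequality, even for nonlinear networks.

Let $J\subseteq Z_n\setminus\{0\}$ generate $Z_n$. For $j\in J$, let $\phi_j:R\to R$ be strictly convex, with $\phi_j(x)\to\infty$ as $|x|\to\infty$. Define the *energy* of a function $v$ on $Z_n$ by

$$E(v)=\sum_{j\in J}\sum_{i\in Z_n}\phi_j(v_{i+j}-v_i).$$

The proof below compares a minimizer with its translates by taking maxima and minima. This device is familiar from Aubry–Mather theory [2].

**Theorem 14** *The problem $\min\{E(v):v_0=0,\ v_r=1\}$ has a unique solution $\eta$, and $\eta w\ge1$ is a minimal inequality for $P(n,r)$.*

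**Proof.** Since $J$ generates $Z_n$, the energy is strictly convex and has bounded level sets on $\{v:v_0=0\}$. So the minimizer exists and is unique.

The energy does not change if we add a constant to $v$, translate its index, or replace $v_i$ by $-v_{-i}$. Hence $i\mapsto1-\eta_{r-i}$ is also a minimizer, and uniqueness gives $\eta\in A$.

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. We claim that

$$E(v\vee v')+E(v\wedge v')\le E(v)+E(v').\tag{10}$$

Consider the term with indices $i$ and $j$. If the same vector is the larger at both $i$ and $i+j$, the two sides of (10) receive the same contribution. Otherwise, the two arguments of $\phi_j$ on the left lie between the two arguments on the right and have the same sum. The claim follows by convexity.

For each $j$, the differences $v_{i+j}-v_i$ add up to zero, so Jensen's inequality gives $E(v)\ge E(0)$ for all $v$. Applying (10) to $\eta$ and $0$ then gives $E(\eta\vee0)\le E(\eta)$. As $\eta\vee0$ is feasible, it equals $\eta$. Thus $\eta\ge0$, and $\eta\le1$ because $\eta\in A$.

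Now fix $k$, and let $v_i=\eta_{i+k}-\eta_k$. Then $E(v)=E(\eta)$. The vector $v\wedge\eta$ has the value $-\eta_k$ at $-k$, because $\eta_{-k}\ge0$. It has the value $1-\eta_k$ at $r-k$, because $\eta_{r-k}=1-\eta_k$. It therefore becomes feasible after a translation and the addition of $\eta_k$, so $E(v\wedge\eta)\ge E(\eta)$.

By (10), it follows that $E(v\vee\eta)\le E(\eta)$. But $v\vee\eta$ is feasible, since $v_0=0$ and $v_r\le1$. Hence $v\vee\eta=\eta$. This says that $\eta_{i+k}\le\eta_i+\eta_k$ for all $i$. ∎

Quadratic energies give inequalities in closed form. Consider a random walk on $Z_n$ that takes step $j\ne0$ with probability $p_j=p_{-j}$, where the possible steps generate $Z_n$. Let

$$L(s)=1-\sum_jp_j\cos(2\pi sj/n),$$

which is positive for $s\ne0$.

**Corollary 15** *Let $\eta_i$ be the probability that this walk, started at $i$, visits $r$ before $0$. Then $\eta w\ge1$ is a minimal inequality for $P(n,r)$, and*

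$$\eta=\frac12+\frac1W\sum_{s\in K}\frac{c^s}{L(s)},\qquad\text{where }\ W=2\sum_{s\in K}\frac{1-\cos(2\pi sr/n)}{L(s)}.\tag{11}$$

*For every $r$, it is an affine combination of scaled MIR inequalities. Its multipliers are given by Definition 5 with $a_s=1/(WL(s))$.*

**Proof.** Apply Theorem 14 with $J=\{j:p_j>0\}$ and $\phi_j(x)=p_jx^2$. The optimality conditions are $\eta_i=\sum_jp_j\eta_{i+j}$ for $i\ne0,r$. The hitting probabilities satisfy them, and so form the minimizer.

The operator $v\mapsto(v_i-\sum_jp_jv_{i+j})_i$ multiplies $c^s$ by $L(s)$. Moreover $\sum_{s\in K}c^s=\sum_{s\in Z_n}c^s$ vanishes outside $\{0,r\}$. Hence the right-hand side of (11) also satisfies the optimality conditions. It has the values $0$ and $1$ at $0$ and $r$, which proves (11).

By (6) and (11), we have $\bar\eta=\frac12$ and $a_s=1/(WL(s))$. Theorem 6 gives the last two statements. ∎

The next example shows that the multipliers can be negative, so that these inequalities go beyond the split closure.

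**Example 16** For $P(12,1)$, let the walk take the steps $1$, $-1$ and $6$ with probability $1/3$ each. Then

$$(\eta_1,\dots,\eta_{11})=\tfrac1{98}(98,73,57,44,34,33,65,64,54,41,25).$$

Each entry after the first is the mean of its three neighbors, as required. Let $w$ have the non-zero coordinates

$$(w_3,w_5,w_7,w_{11})=\tfrac17(4,3,3,5).$$

Then $f^tw=1$ for $t=1,\dots,5$ and $f^6w=15/7$, so $w\in S(12,1)$. However, $\eta w=325/343<1$. From the equation in (9) we read off $\lambda_6(\eta)=-9/196$. ∎

We also note that the inequalities of Theorem 14 are dense in $\Pi$. Given $\eta^*\in\Pi$, use all $j\ne0$ and let $\phi_j(x)=x^2+M\max\{x-\eta^*_j,0\}^2$. By subadditivity, $E(\eta^*)$ does not depend on $M$. As $M\to\infty$, any limit point $\eta$ of the minimizers therefore satisfies $\eta\le\eta^*$. Since both lie in $A$, they are equal.

## 7 Several rows

Relaxations with several rows lead to Gomory's polyhedron $P(G,r)$, where $G$ is a finite abelian group of order $n$ and $r\in G\setminus\{0\}$. Theorem 1 and (2) hold with $G$ in place of $Z_n$ (see [10] for the former). We now let $\bar\eta$ denote the average over cosets of the subgroup $\langle r\rangle$.

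Each homomorphism $\chi:G\to R/Z$ with $\chi(r)\ne0$ defines an inequality $f^\chi_i=f_{\chi(r)}(\chi(i))$. It is the Gomory mixed-integer cut from an integer combination of the rows.

**Theorem 17** *Take one $\chi$ from each pair $\{\chi,-\chi\}$ with $\chi(r)\ne0$. The vectors $f^\chi$ are linearly independent, and their affine hull is $\{\eta\in A:\bar\eta=\frac12\}$. The multipliers of any minimal inequality in this hull have absolute values adding up to at most $9\sqrt n$. The hull contains every nontrivial facet if and only if $2i\in\langle r\rangle$ for all $i\in G$.*

**Proof.** Replace $si/n$ by $\chi(i)$ in Lemmas 3 and 4, Definition 5, and the proofs of Theorems 6 and 10. Apart from the final dimension count in Theorem 6, these arguments use only two facts about the group. One is the orthogonality of characters. The other is that $\chi(r)$ takes each multiple of $1/q$ for exactly $n/q$ choices of $\chi$, where $q$ is the order of $r$. Both hold in $G$, and the first two statements of the theorem, together with the bound, follow.

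If $2i\in\langle r\rangle$ for all $i$, then $\bar\eta_i=\bar\eta_{-i}$. Together with $\bar\eta_i+\bar\eta_{-i}=1$, this gives $\bar\eta=\frac12$ on all of $A$.

Suppose instead that $2i\notin\langle r\rangle$ for some $i$. The cosets of $i$, $-i$ and $0$ are then distinct. Let $\eta$ be $1/3$ on the first and $2/3$ on the second. Put $\eta_0=0$, $\eta_r=1$, and let all other coefficients be $1/2$. By (2) this is a minimal inequality outside the hull, so some facet also lies outside it. ∎

The proof of Theorem 14 likewise applies to $G$ without change. Theorem 8, on the other hand, depends on the group being cyclic. For $G=Z_3\times Z_3$ and $r=(1,0)$, every $\chi$ with $\chi(r)\ne0$ maps each coset of $\langle r\rangle$ bijectively onto a group of order 3. Every minimal inequality that depends only on $\chi(i)$ therefore has coset averages $\frac12$. In this case no family of single-row inequalities spans the facets.

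## 8 Concluding Remarks

In this paper we showed that the scaled MIR facets, together with a few two-step MIR facets when $\gcd(n,r)\ge3$, form a basis for the nontrivial facets of $P(n,r)$. For $\gcd(n,r)\le2$, the slacks of the scaled MIR inequalities at a point thus determine the slack of every nontrivial facet. In that case the minimal inequalities missing from the split closure are exactly those with a negative multiplier.

We do not claim that the random walk inequalities define facets in general, and we have not tested them computationally. It would be interesting to know by how much they can improve on the split closure. Another question is how few non-zero multipliers a facet can have, if it is not itself a scaled MIR facet.

## References

[1] J. Aráoz, L. Evans, R.E. Gomory, and E.L. Johnson, Cyclic group and knapsack facets, *Mathematical Programming* **96** 377–408 (2003).

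[2] V. Bangert, Mather sets for twist maps and geodesics on tori, *Dynamics Reported* **1** 1–56 (1988).

[3] A. Basu, M. Conforti, M. Di Summa, and G. Zambelli, Optimal cutting planes from the group relaxations, arXiv:1710.07672 (2017).

[4] M. Celaya, On the linear span of lattice points in a parallelepiped, arXiv:1506.02331 (2015).

[5] M. Conforti, G. Cornuéjols, and G. Zambelli, *Integer Programming*, Springer (2014).

[6] G. Cornuéjols, Y. Li, and D. Vandenbussche, K-cuts: A variation of Gomory mixed integer cuts from the LP tableau, *INFORMS Journal on Computing* **15** 385–396 (2003).

[7] S. Dash and O. Günlük, Valid inequalities based on simple mixed-integer sets, *Mathematical Programming* **105** 29–53 (2006). Statement numbers refer to the version of February 2005.

[8] S. Dash and O. Günlük, Valid inequalities based on the interpolation procedure, *Mathematical Programming* **106** 111–136 (2006).

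[9] P.G. Doyle and J.L. Snell, *Random Walks and Electric Networks*, Mathematical Association of America (1984).

[10] R.E. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications* **2** 451–558 (1969).

[11] R.E. Gomory, E.L. Johnson, and L. Evans, Corner polyhedra and their connection with cutting planes, *Mathematical Programming* **96** 321–339 (2003).

[12] K. Kianfar and Y. Fathi, Generalized mixed integer rounding inequalities: facets for infinite group polyhedra, *Mathematical Programming* **120** 313–346 (2009).

[13] D.S. Kubert and S. Lang, *Modular Units*, Springer (1981).

[14] D.R. Morrison and G. Stevens, Terminal quotient singularities in dimensions three and four, *Proceedings of the American Mathematical Society* **90** 15–20 (1984).

[15] J. Spencer, Six standard deviations suffice, *Transactions of the American Mathematical Society* **289** 679–706 (1985).

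[16] L.C. Washington, *Introduction to Cyclotomic Fields*, second edition, Springer (1997).
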